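# Limits on Pairwise Hypervolume Guarantees for the Allocation of Testing Resources in Reliability Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Test plans for reliability growth are chosen before the AMSAA parameters are known accurately. Heydari and Sullivan compare two plans by the proportion of the uncertainty box on which one is more reliable. We ask how large a proportion one plan can guarantee against every rival, for any number of subsystems. The plan that maximizes expected log-reliability has the best worst-case guarantee, whereas the budgeted robust plan can have guarantee zero for every budget. Suppose that shape parameters are known, subsystems have at most $M$ identical parallel components, and component reliabilities are at least $e^{-3/2}$. Then the best guarantee is at most $1-(M+1)^{-1/M}$. This bound is exact for $M=1$ and $M\ge20$, and is within a factor of two otherwise. With uncertain shapes and testing times of at least one, we determine the best guarantee up to an absolute factor, and to first order as redundancy or shape uncertainty grows.

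## 1 Introduction

A reliability growth program divides limited testing time among subsystems whose response to testing is only roughly known. Coit [4] optimized this division under the AMSAA model of Crow [5]. Heydari and Sullivan [12] placed the parameters in intervals and maximized worst-case reliability over a budgeted uncertainty set. To assess the resulting plans they used the *pairwise hypervolume proportion*, the share of the parameter box on which one plan outperforms another. Their robust plans score between 56% and 87% against two deterministic rivals. In this paper, we study how far such a comparison can be strengthened by requiring it to hold against every feasible rival.

Viewing scenarios as voters connects this question to social choice. For $N$ subsystems, Greenberg's theorem [9] gives a guarantee of $1/(N+1)$. Caplin and Nalebuff [2], building on Grünbaum [10], obtain $1/e$ for the mean voter's choice when preferences are linear in log-concavely distributed parameters. Fradelizi et al. [7] give Grünbaum inequalities for wider classes of convex measures. We borrow the mean voter idea, but these hypotheses fail here. With $M$ redundant components, the return on testing behaves like $U^M$ for a uniform variable $U$. For $M\ge2$, the joint density of several such returns is not even quasiconcave.

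We must therefore bound the probability that a weighted sum of independent, skewed variables reaches its mean. Complete mixability [16] gives $1/(M+1)$ for the variables $U^M$, and the fourth-moment method [11] also gives order $1/M$. The same order results from conditioning on the largest summand and applying Feige's inequality [6] or its recent sharp forms [8, 14]. For $M\ge20$ we obtain the exact value $1-(M+1)^{-1/M}$, which is of order $(\ln M)/M$. The extremal comparison sets one coordinate against the average of the others, as in the depth calculations of Paindaveine and Van Bever [15].

Section 2 defines the problem and identifies an optimal planning rule. Section 3 gives upper bounds for arbitrary plans and for robust plans. Sections 4 and 5 prove lower bounds with known and with uncertain shape parameters, and Section 6 concludes.

## 2 Background and Problem Definition

We use the model of [12]. There are $N$ subsystems in series, and subsystem $\ell$ has $M_\ell$ identical components in parallel. A plan $\tau$ belongs to a nonempty bounded polytope $X$, defined by resource constraints and by $\tau_\ell\ge\tau_\ell^0\ge1$. For mission length $t$, a component has reliability $e^{-u_\ell}$, and the system has reliability $e^{-L(\tau)}$, where

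$$
u_\ell=t\lambda_\ell\beta_\ell\tau_\ell^{\beta_\ell-1},\qquad L(\tau)=\sum_{\ell=1}^N H_{M_\ell}(u_\ell),\qquad H_M(u)=-\ln\left[1-(1-e^{-u})^M\right].
$$

The *uncertainty box* is the product of the intervals $[\bar\lambda_\ell,\bar\lambda_\ell+\sigma^L_\ell]\subset[0,\infty)$ and $[\bar\beta_\ell,\bar\beta_\ell+\sigma^B_\ell]\subset[0,1]$, which may be single points. Scenarios are uniform on the box, with $\lambda_\ell>0$ and $0<\beta_\ell<1$ almost surely. Define

$$
h(\tau,\tau')=P\{L(\tau)\le L(\tau')\},\qquad h(\tau)=\inf_{\tau'\in X}h(\tau,\tau').
$$

The first quantity is the pairwise hypervolume proportion, with ties counted as wins. We call the second the *guarantee* of $\tau$. The best guarantee on a class $\mathcal C$ of instances is

$$
\Gamma(\mathcal C)=\inf_{I\in\mathcal C}\ \sup_{\tau\in X}h(\tau).
$$

Let $\psi_M(u)=uH_M'(u)$. The marginal return on testing subsystem $\ell$ is

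$$
g_\ell=-\partial L/\partial\tau_\ell=(1-\beta_\ell)\,\psi_{M_\ell}(u_\ell)/\tau_\ell. \tag{1}
$$

**Lemma 1.** *The function $\Lambda(z)=\ln\psi_M(e^z)$ satisfies $1\le\Lambda'\le M$ and $-2M\le\Lambda''\le0$. Moreover, $\psi_M$ is convex on $[0,3/2]$.*

**Proof.** Put $u=e^z$, $q=1-e^{-u}$ and $f=u/(e^u-1)$. Then $H_M'(u)=M/\sum_{k=0}^{M-1}q^{-k}$. Let $\kappa$ and $v$ be the mean and variance of the distribution on $\{0,\dots,M-1\}$ with weights proportional to $q^{-k}$. Differentiation gives

$$
\Lambda'=1+f\kappa,\qquad \Lambda''=-f\kappa(u+f-1)-f^2v .
$$

Here $f\le1$, $uf\le1$ and $0\le u+f-1\le u$. Also $v\le\kappa(M-1-\kappa)$. The factor $M-1-\kappa$ is at most $\kappa$ because the weights increase. It is at most $e^u-1$ because it is the mean of a truncated geometric distribution with ratio $q$. Thus $f^2v\le uf\kappa$, and the derivative bounds follow. Finally,

$$
u^2\psi_M''/\psi_M=\Lambda''+\Lambda'(\Lambda'-1)=f\kappa(2-u-f)+f^2(\kappa^2-v),
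$$

and $u+f=u/(1-e^{-u})<2$ for $u\le3/2$. $\square$

By Lemma 1, $g_\ell$ is strictly decreasing in $\tau_\ell$, so $L$ is strictly convex. This reflects the classical increasing failure rate of identical exponential components in parallel [1]. We call the unique minimizer $\bar\tau$ of $EL$ on $X$ the *mean plan*. For a series system with known shapes, it is the deterministic optimum at the midpoint of the box.

We study two classes of instances.

- $\mathcal A_M$: all $M_\ell\le M$ and all $\sigma_\ell^B=0$. Whenever $M_\ell\ge2$, the mean plan has $u_\ell\le3/2$ throughout the box, so that component reliability is at least $e^{-3/2}\approx0.22$.
- $\mathcal B_{M,W}$, for $W>0$: all $M_\ell\le M$, and $\sigma_\ell^B\ln\tau_\ell\le W$ for all $\ell$ and all $\tau\in X$.

Throughout, $U,U',U_1,U_2,\dots$ are independent and uniform on $[0,1]$. Set

$$
p_M=1-(M+1)^{-1/M},\qquad Z=\left(UU'e^{-W(1-U')}\right)^M,\qquad p_{M,W}=P\{Z\ge EZ\}.
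$$

Note that $p_M=P\{U^M\ge EU^M\}$.

**Lemma 2.** *With the returns evaluated at $\bar\tau$,*

$$
h(\bar\tau)\ge\inf_{d\in\mathbb R^N}P\Big\{\sum_\ell d_\ell(g_\ell-Eg_\ell)\ge0\Big\}.
$$

**Proof.** For a rival $\tau'$, put $d=\bar\tau-\tau'$. Optimality of $\bar\tau$ gives $\sum d_\ell Eg_\ell\ge0$, and convexity gives $L(\tau')-L(\bar\tau)\ge\sum d_\ell g_\ell$. $\square$

The last inequality is almost surely strict if $\tau'\ne\bar\tau$, so our lower bounds do not rely on ties.

**Theorem 1.** *If $\mathcal C$ is $\mathcal A_M$ or $\mathcal B_{M,W}$, then $\Gamma(\mathcal C)=\inf_{I\in\mathcal C}h(\bar\tau)$.*

**Proof.** Only "$\le$" needs proof. Fix $I\in\mathcal C$ and $\epsilon>0$, and choose $\tau'$ with $h(\bar\tau,\tau')<h(\bar\tau)+\epsilon$. By Fatou's lemma, $h(\cdot,\tau')$ is upper semicontinuous, so it stays below $h(\bar\tau)+\epsilon$ on an open neighborhood $O$ of $\bar\tau$. Outside $O$, $EL$ exceeds its minimum by at least some $\delta>0$.

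Connect $k$ independent copies of $I$ in series, each with its own resources. This instance lies in $\mathcal C$. Consider any plan for it. If some copy uses a plan in $O$, the rival that switches this copy to $\tau'$ holds the proportion below $h(\bar\tau)+\epsilon$. Otherwise, take the rival that uses $\bar\tau$ in every copy. The difference in $L$ is then a sum of $k$ independent, uniformly bounded terms with means at least $\delta$. Hoeffding's inequality bounds the proportion by $e^{-ck}$, with $c>0$ independent of the plan. Let $k\to\infty$ and then $\epsilon\to0$. $\square$

## 3 Upper Bounds for Series and Series-Parallel Systems

We begin with a limit that applies to every planning method.

**Theorem 2.** *For all $M\ge1$ and $W>0$, we have $\Gamma(\mathcal A_M)\le p_M$ and $\Gamma(\mathcal B_{M,W})\le p_{M,W}$. Both bounds hold already for identical subsystems and one resource.*

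**Proof.** Take $M_\ell=M$, $t=1$, $\lambda_\ell\in[0,\epsilon]$ and

$$
X=\Big\{\tau:\ \tau_\ell\ge T,\ \sum_\ell\tau_\ell\le(N+1)T\Big\}\subset[T,2T]^N.
$$

For $\mathcal A_M$, let $\beta_\ell=1/2$ and $T=1$. For $\mathcal B_{M,W}$, let $\beta_\ell\in[0,\epsilon]$ and $T=e^{W/\epsilon}/2$. These instances lie in the stated classes for small $\epsilon$.

The plan with no additional testing has guarantee zero. For any other plan, relabel so that $\tau_1>T$ is the largest coordinate. A rival can move a small amount of time from subsystem 1 to the others in equal shares. Letting this amount tend to zero gives

$$
h(\tau)\le P\Big\{g_1\ge\frac1{N-1}\sum_{\ell\ge2}g_\ell\Big\}.
$$

Evaluating every return at the common time $\tau_1$ only enlarges this event. Since $\psi_M(u)=Mu^M(1+O(u))$, the returns are then a common constant times $(1+O(\epsilon))Z_\ell$, uniformly over plans and scenarios. Here the $Z_\ell$ are independent copies of $U^M$ in the first case and of $Z$ in the second. These distributions have no atoms. Let $\epsilon\to0$, then let $N\to\infty$ and apply the law of large numbers. $\square$

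**Remark 1.** Three subsystems suffice to rule out a plan that wins on half of the box against every rival. For $N=3$ and $M\ge2$, the first construction gives the limiting bound $1-E[((U_2^M+U_3^M)/2)^{1/M}]<1/2$.

We now turn to the robust plan $\tau^\Phi$ of [12]. It minimizes the maximum of $L$ over the scenarios $\lambda_\ell=\bar\lambda_\ell+\sigma^L_\ell\gamma^L_\ell$ and $\beta_\ell=\bar\beta_\ell+\sigma^B_\ell\gamma^B_\ell$, where $\gamma\in[0,1]^{2N}$ has coordinate sum at most $\Phi$.

**Theorem 3.** *There is a constant $c>0$ such that, for each $k\ge1$, some series instance with $N=3k$, one resource and known shapes satisfies*

$$
h(\tau^\Phi)=0\quad\text{and}\quad h(\tau^\Phi,\bar\tau)\le e^{-cN}\qquad\text{for every }\Phi\in[0,2N].
$$

**Proof.** Let $t=1$, $\beta_\ell=1/2$ and $X=\{\tau\ge1:\sum\tau_\ell\le12k\}$. Group the subsystems into triples with $\lambda_1\in[1,2]$, $\lambda_2\in[1,5/4]$ and $\lambda_3=1$. The function $L=\frac12\sum\lambda_\ell\tau_\ell^{-1/2}$ is strictly convex in $\tau$ and affine in $\gamma$. Hence $\tau^\Phi$ is unique, is the same in every triple, and forms a saddle point with some scenario $\lambda^\circ$. Optimality against $\lambda^\circ$ gives $\tau^\Phi_\ell=A(\lambda_\ell^\circ)^{2/3}$ with $A\ge2$.

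At this plan, the coefficient of $\gamma_\ell^L$ in $L$ is proportional to $\sigma_\ell^L(\lambda^\circ_\ell)^{-1/3}$. This is at least $2^{-1/3}$ for the first member of a triple and at most $1/4$ for the second. Since $\lambda^\circ$ is a worst case, $\lambda_1^\circ=2$ or $\lambda_2^\circ=1$.

The returns are proportional to $\lambda_\ell/\lambda^\circ_\ell$. Thus either $g_1<g_3$ almost surely or $g_3<g_2$ almost surely. Arbitrarily small transfers of time toward the larger return show that $h(\tau^\Phi)=0$.

Each triple of $\tau^\Phi$ sums to 12 and satisfies $\tau_1=2^{2/3}\tau_3$ or $\tau_2=\tau_3$. Such triples form a compact set that does not depend on $k$ or $\Phi$. This set excludes the triple of $\bar\tau$, which is proportional to $((3/2)^{2/3},(9/8)^{2/3},1)$. Therefore $L(\tau^\Phi)-L(\bar\tau)$ is a sum of $k$ independent bounded terms whose means exceed an absolute positive constant. Hoeffding's inequality completes the proof. $\square$

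## 4 Guarantees with Uncertainty Only in $\lambda$

To apply Lemma 2, we separate the summand with the largest maximum from the rest. We first control the rest. For independent, bounded, centered variables $\xi_1,\dots,\xi_n$, write $Y_k=\xi_1+\dots+\xi_k$, $Y_0=0$, $Y=Y_n$ and $Y^*=\max_{0\le k\le n}Y_k$. With $y_\pm=\max(\pm y,0)$, define

$$
\Pi(a)=E(Y-a)_+,\qquad \mu=EY_+=EY_-,\qquad s=1+4\mu.
$$

The next inequality is due to Choi and Klass [3]. We include a proof for completeness.

**Lemma 3.** *For $a\ge0$, $E(Y^*-a)_+\le2\Pi(a)$.*

**Proof.** We show by induction on $n$ that $E\max(Y^*,a)\le E|Y-a|$ for every real $a$. Subtracting $a$ then gives the lemma. The case $n=0$ is clear.

For $a\ge0$, we have $\max(Y^*,a)=\xi_1+\max(\tilde Y^*,a-\xi_1)$, where $\tilde Y^*$ is formed from $\xi_2,\dots,\xi_n$. Condition on $\xi_1$ and apply the induction hypothesis.

For $a<0$, observe that $Y^*-Y$ is the maximal partial sum of $-\xi_n,\dots,-\xi_1$. The case just proved gives $EY^*\le E\max(Y^*-Y,-a)\le E|Y-a|$. $\square$

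The following estimates use first passage times, in the spirit of Hoffmann-Jørgensen [13].

**Lemma 4.** *Suppose that every $\xi_j\le1$. Then:*

*(a) $\Pi(1)\le2\mu^2$.*

*(b) $P\{Y>0\}\ge\mu/s$, and $E\min(Y_+,a)\ge\mu(1-e^{-a/s})$ for $a\ge0$.*

*(c) $P\{Y\ge-\delta\}\ge\delta/6$ for $0<\delta\le1$.*

**Proof.** For $z\ge0$, let $\nu_z$ be the first $k$ with $Y_k>z$. Put $D_z=(Y-Y_{\nu_z})_+$ if $Y^*>z$, and $D_z=0$ otherwise. Jensen's inequality gives $E(Y-Y_k)_+\le\mu$, so by independence

$$
ED_z\le\mu P\{Y^*>z\}. \tag{2}
$$

(a) Suppose $Y>1$, and let $y=\max_{k<\nu_1}Y_k\in[0,1]$. Then $Y_{\nu_z}\le y$ for $z<y$, and $Y_{\nu_z}\le1+y$ for $y\le z\le1$. Hence

$$
\int_0^1Y_{\nu_z}\,dz\le y^2+(1-y)(1+y)=1.
$$

It follows that $(Y-1)_+\le\int_0^1D_z\,dz$ on every outcome. By (2) and Lemma 3, $\Pi(1)\le\mu EY^*\le2\mu^2$.

(b) Suppose $Y>a\ge0$. Let $a=y_0<y_1<\dots<y_r=Y$, where the intermediate points are the record values of the partial sums that lie in $(a,Y)$. Each gap is at most 1, and $D_z=Y-y_i$ for $z\in[y_{i-1},y_i)$. Thus

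$$
2\int_a^\infty D_z\,dz=(Y-a)^2-\sum_i(y_i-y_{i-1})^2\ge(Y-a)^2-(Y-a).
$$

By (2) and Lemma 3, $E(Y-a)_+^2\le s\Pi(a)$. The Cauchy–Schwarz inequality now gives $P\{Y>a\}\ge\Pi(a)/s$. Since $\Pi'(a)=-P\{Y>a\}$ almost everywhere, $\Pi(a)\le\mu e^{-a/s}$. Finally, $E\min(Y_+,a)=\mu-\Pi(a)$.

(c) If $\mu\le\delta/2$, Markov's inequality gives probability at least $1/2$. Otherwise (b) gives at least $\delta/(2+4\delta)$. $\square$

We next describe the separated summand. Call $x\in C^1[0,1]$ *$M$-regular* if, on $(0,1]$, the derivative $x'$ is positive and nondecreasing and $x'(w)/w^{M-1}$ is nonincreasing. The basic example is $x(w)=w^M$. Put

$$
w^*=1-p_M,\qquad \varphi_M(y)=(1+M\min(y,1))^{1/M}-1.
$$

**Lemma 5.** *Let $x$ be $M$-regular, with $Ex(U)=0$ and $x(1)=1$. Then $-1\le x(0)\le-1/M$, and for $y\ge0$,*

$$
P\{x(U)<y\}\le w^*(1+\varphi_M(y)),\qquad P\{x(U)<-y\}\le w^*(1-\min(y,1)). \tag{3}
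$$

**Proof.** Convexity of $x$ gives $x(0)\ge-1$. Let $z(w)=((M+1)w^M-1)/M$, which has range $[-1/M,1]$ and mean zero. By regularity, $x=K\circ z$ for a concave increasing $K$ with $K(1)=1$. Comparing $K$ with its chord gives $0\ge(Mx(0)+1)/(M+1)$. Jensen's inequality gives $K(0)\ge0$, so $K(z)\ge z$ on $[0,1]$. This proves the first inequality in (3).

For the second, it suffices to take $y\in[0,1]$ and show that $x(w_1)\ge-y$, where $w_1=w^*(1-y)$. Since $\int_0^1wx'(w)\,dw=1$,

$$
x(w_1)+y=\int_0^1x'(w)J(w)\,dw,\qquad J(w)=(1+y)w-\mathbf 1\{w>w_1\}.
$$

Split the integral at $w_2=(1-y)/(1+y)$. On $[w_2,1]$ we have $J(w)\ge(1+y)w-1$, and the right side is increasing with integral zero. As $x'$ is nondecreasing, this part is nonnegative.

If $w_2\le w_1$, then $J\ge0$ on $[0,w_2]$ and we are done. Otherwise $w_1>0$, and on $[0,w_2]$ the function $J$ changes sign only at $w_1$, from positive to negative. Since $x'(w)/w^{M-1}$ is nonincreasing, the remaining part is at least $x'(w_1)/w_1^{M-1}$ times

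$$
\int_0^{w_2}w^{M-1}J(w)\,dw=\frac{w_2^M}{M(M+1)}\left[(1+y)^M-1-My\right]\ge0. \qquad\square
$$

**Theorem 4.** *Let $x_1,\dots,x_N$ be $M$-regular, let $d\in\mathbb R^N$, and put $S=\sum d_\ell x_\ell(U_\ell)$. Then $P\{S\ge ES\}\ge1/(M+1)$. If $M\ge20$, then*

$$
P\{S\ge ES\}\ge1-(M+1)^{-1/M},
$$

*with equality for $S=U^M$.*

**Proof.** The first bound follows from a theorem of Wang and Wang [16]. It states that a distribution with a monotone density on $[a,b]$ and mean in $[a+(b-a)/k,\ b-(b-a)/k]$ admits $k$ coupled copies with constant sum. By Lemma 5, this applies to each $x_\ell(U_\ell)$ with $k=M+1$. Taking the couplings independently over $\ell$ gives $M+1$ copies of $S$ with average $ES$. On every outcome, one of them is at least $ES$.

Now let $M\ge20$, and assume $d\ne0$. Center the summands and rescale so that the largest of their maxima is 1. Let $\xi$ be a summand with maximum 1, and let $Y$ be the sum of the others. Lemma 4 applies to $Y$.

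*Case 1: $\xi$ has a positive weight.* By (3) and concavity of $\varphi_M$,

$$
P\{\xi+Y<0\}\le w^*\left[1+\varphi_M(\mu)-E\min(Y_+,1)\right].
$$

Since $\varphi_M$ is nonincreasing in $M$, Lemma 4 reduces the claim to

$$
\varphi_{20}(\mu)\le\max\{\mu-2\mu^2,\ \mu(1-e^{-1/s})\}. \tag{4}
$$

On $[0,1/3]$, the function $\mu-2\mu^2-\varphi_{20}(\mu)$ and its derivative vanish at zero. Its second derivative, $19(1+20\mu)^{-39/20}-4$, is first positive and then negative. Its value at $1/3$ is positive because $\varphi_{20}(1/3)<0.108<1/9$. This proves (4) on $[0,1/3]$.

For $\mu\ge1/3$ we have $s\ge2$. The bound $e^{1/s}\ge1+1/s+1/(2s^2)$ then gives

$$
\mu(1-e^{-1/s})\ge\frac{\mu}{s+3/5}=\frac{5\mu}{8+20\mu}.
$$

The right side is increasing and concave, with values $5/44>0.113$ at $1/3$ and $5/28>0.178$ at $1$. The concave function $\varphi_{20}$ lies below its tangent at $11/20$, namely $12^{1/20}[1+(\mu-11/20)/12]-1$. This tangent is less than $0.112$ at $1/3$ and less than $0.175$ at $1$. Hence (4) holds on $[1/3,1]$. It also holds beyond 1, where $\varphi_{20}$ is constant.

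*Case 2: $\xi$ has a negative weight.* Here $1-\xi=\zeta(U)$ for a convex increasing $\zeta$ with $\zeta(0)=0$ and mean 1. Jensen's inequality gives $\zeta(1/2)\le1$, so $P\{\zeta(U)\le y\}\ge y/2$ on $[0,1]$. Therefore

$$
P\{\xi+Y\ge0\}\ge(1-\mu)/2,
$$

which is at least $1/7$ if $\mu\le5/7$.

The variable $\zeta(U)$ has a nonincreasing density, so it is a mixture of uniform distributions on intervals $[0,Q]$, with $EQ=2$. Lemma 4(b) and convexity of $q\mapsto(1-e^{-q/s})/q$ give

$$
P\{\xi+Y\ge0\}\ge P\{\zeta(U)\le Y\}=E\,\frac{\min(Y_+,Q)}{Q}\ge\frac\mu2\left(1-e^{-2/s}\right).
$$

The last expression increases with $\mu$, because both $\mu/s$ and $s(1-e^{-2/s})$ do. At $\mu=5/7$ it exceeds $1/7$, since $14/27>\ln(5/3)$. Finally, $p_M\le p_{20}<0.1413<1/7$. $\square$

**Corollary 1.** *For $M=1$ and all $M\ge20$,*

$$
\Gamma(\mathcal A_M)=1-(M+1)^{-1/M}.
$$

*For $2\le M\le19$, we have $p_M/2\le\max\{1/(M+1),p_{20}\}\le\Gamma(\mathcal A_M)\le p_M$. The mean plan achieves these lower bounds on every instance of the class.*

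**Proof.** By (1), each nonconstant return is a positive multiple of $\psi(a+bU)$, where $\psi=\psi_{M_\ell}$, $a\ge0$ and $b>0$. Lemma 1 makes $\psi$ convex on the relevant range, and $\psi_1$ is linear everywhere. It also shows that $\psi'(u)/u^{M-1}=\Lambda'(\ln u)\psi(u)/u^M$ is nonincreasing. Since $(a+bw)/w$ is nonincreasing, $w\mapsto\psi(a+bw)$ is $M$-regular. Combine Lemma 2 with Theorems 2 and 4.

For $M<20$, use also $\mathcal A_M\subset\mathcal A_{20}$. The factor of two follows from $p_M\le2/(M+1)$ for $M\le5$ and $p_M\le p_6<2p_{20}$ for $M\ge6$. $\square$

Table 1: Bounds on $\Gamma(\mathcal A_M)$, rounded to three decimals.

| $M$ | 1 | 2 | 3 | 4 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|
| Lower | 0.500 | 0.333 | 0.250 | 0.200 | 0.141 | 0.141 | 0.076 |
| Upper | 0.500 | 0.423 | 0.370 | 0.331 | 0.213 | 0.141 | 0.076 |

In particular, the midpoint plan guarantees $1/2$ on the instances of Theorem 3.

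## 5 Guarantees with Uncertainty in Both $\lambda$ and $\beta$

A return need not be monotone or convex in $\beta$. The next lemma replaces regularity, and it places no restriction on component reliability.

**Lemma 6.** *Fix a plan and a subsystem of an instance in $\mathcal B_{M,W}$. Let $g$ be its return, scaled to have maximum 1 on the box, and let $\bar g=Eg$. Then:*

*(a) $g$ stochastically dominates $Z$.*

*(b) $E(g-\bar g)_+\ge\bar g(1-\bar g)/9$.*

*(c) $1-\min g\le CM(1-\bar g)$ for an absolute constant $C$.*

**Proof.** Let $\psi$ and $\Lambda$ be the functions of Lemma 1 for this subsystem. Up to additive constants inside and outside $\Lambda$,

$$
\ln g=\ln(1-\beta)+\Lambda(\ln\lambda+\ln\beta+\beta\ln\tau).
$$

By Lemma 1, $g$ is log-concave, and $a^M\psi(u)\le\psi(au)\le a\psi(u)$ for $a\in[0,1]$. The maximum of $g$ is attained at a point $\theta^\circ=(\lambda^+,\beta^\circ)$, where $\lambda^+=\bar\lambda+\sigma^L$.

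(a) Put $U=(\lambda-\bar\lambda)/\sigma^L\le\lambda/\lambda^+$. On each side of $\beta^\circ$, let $U'$ rise linearly from 0 at the end of the shape interval to 1 at $\beta^\circ$. For a degenerate interval, use an auxiliary uniform variable instead. Then $U$ and $U'$ are independent and uniform.

If $\beta\le\beta^\circ$, then $u$ is at least $UU'e^{-W(1-U')}$ times its value at $\theta^\circ$, so $g\ge Z$. If $\beta\ge\beta^\circ$, then $u$ is at least $U$ times that value, and $(1-\beta)/(1-\beta^\circ)\ge U'$. Thus $g\ge U^MU'\ge Z$.

(b) Put $\Delta=E(g-\bar g)_+$, and let $\theta$ be a uniform parameter pair. The law of $\theta'=(\theta+\theta^\circ)/2$ is at most four times that of $\theta$, and $g(\theta')\ge\sqrt{g(\theta)}$. Also $\operatorname{Var}g=E[g(g-\bar g)]\le\Delta$. Hence

$$
4\Delta\ge E(\sqrt g-g)\ge\tfrac12E[g(1-g)]\ge\tfrac12[\bar g(1-\bar g)-\Delta].
$$

(c) Put $\epsilon=1-\bar g$. We may assume $0<\epsilon\le2^{-10}$. Let $g^+(\beta)=g(\lambda^+,\beta)$. From $g\le(\lambda/\lambda^+)g^+$ we obtain $\sigma^L/\lambda^+\le2\epsilon$, and so $g\ge g^+-2M\epsilon$. It remains to show that the nonnegative convex function $F=-\ln g^+$ is $O(M\epsilon)$. This is trivial for a degenerate shape interval. Otherwise let the interval have length $\sigma$ and center $b$, and put $\rho=\min(b,1-b)$.

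By Markov's inequality, the interval $\{g^+\ge1-4\epsilon\}$ has probability at least $3/4$. Thus $F\le8\epsilon$ on $[b-\sigma/4,b+\sigma/4]$, and convexity gives $\sigma|F'(b)|\le32\epsilon$. With $\alpha(\beta)=1/\beta+\ln\tau$,

$$
F'=\frac1{1-\beta}-\Lambda'\alpha,\qquad F''=\frac1{(1-\beta)^2}+\frac{\Lambda'}{\beta^2}-\Lambda''\alpha^2.
$$

Since $\beta\le2b$ and $1-\beta\le2(1-b)$, we have $F''\ge1/(4\rho^2)$. The second difference of $F$ at $b$ with step $\sigma/4$ is at most $16\epsilon$, so $\sigma\le32\sqrt\epsilon\,\rho\le\rho$.

Consequently $\min(\beta,1-\beta)\ge\rho/2$ and $\alpha(\beta)\le2\alpha(b)$ on the whole interval. The formula for $F'(b)$ gives $\sigma\alpha(b)\le64\sqrt\epsilon$. Lemma 1 now yields $\sigma^2F''=O(M\epsilon)$, and Taylor's theorem at $b$ completes the proof. $\square$

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all $M\ge1$ and $W>0$,*

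$$
c\,p_{M,W}\le\Gamma(\mathcal B_{M,W})\le p_{M,W}.
$$

*Moreover, $\Gamma(\mathcal B_{M,W})/p_{M,W}\to1$ as $M+W\to\infty$. The mean plan achieves the lower bounds.*

**Proof.** The upper bound is Theorem 2. For the lower bound, apply Lemma 2, and split a nonzero sum as $\xi+Y$ as in Theorem 4. Let $g$ be the scaled return corresponding to $\xi$. Lemma 4(c) gives $P\{\xi+Y\ge0\}\ge E\xi_+/6$.

For a positive weight, $\xi=(g-\bar g)/(1-\bar g)$. For a negative weight, $\xi=(\bar g-g)/(\bar g-\min g)$, and the denominator is at most $\bar g(1-\min g)$. Lemma 6 therefore gives

$$
P\{\xi+Y\ge0\}\ge\begin{cases}\bar g/54&\text{for a positive weight},\\ 1/(54CM)&\text{for a negative weight}.\end{cases} \tag{5}
$$

Write $m=EZ$, $p=p_{M,W}$ and $r=\ln(1/m)>1$. We have $\bar g\ge m$ and $m\le\min\{(M+1)^{-2},(MW)^{-1}\}$. If $m$ is bounded away from zero, so are the bounds in (5). Also $m\to0$ as $M+W\to\infty$. It therefore suffices to prove a lower bound of $(1-o(1))p$ as $m\to0$.

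Let $\Theta(a)=P\{-\ln Z\le a\}$. The function $-\ln Z$ is convex in $(U,U')$ and vanishes at $(1,1)$. Contracting toward that point gives

$$
\Theta(\eta a)\ge\eta^2\Theta(a),\qquad 0\le\eta\le1. \tag{6}
$$

As $p=\Theta(r)$ and $m\ge\Theta(1)/e$, it follows that $p\le e\,m\,r^2$. Hence $Mp\le e\sqrt m\,r^2\to0$. For small $m$, (5) thus settles negative weights, and also positive weights with $\bar g\ge54p$.

Suppose the weight is positive and $\bar g<54p$. Put $Y'=(1-\bar g)Y$ and $\mu'=EY'_+$. We must bound $P\{g+Y'\ge\bar g\}$, and we may assume $330p\le1$.

If $\mu'\ge330p$, Lemma 4(b) gives

$$
P\{Y'\ge\bar g\}\ge E\min(Y'_+,1)-\bar g\ge\frac{\mu'}{2+4\mu'}-54p\ge p.
$$

If $\mu'<330p$, Markov's inequality gives $P\{Y'\ge-330pr\}\ge1-1/r$. On that event it suffices that $g\ge384pr$. Independence, Lemma 6(a), the bound $p\le e\,m\,r^2$ and (6) give

$$
P\{g+Y'\ge\bar g\}\ge\Big(1-\frac1r\Big)\Big(1-\frac{\ln(384\,e\,r^3)}r\Big)^2p=(1-o(1))p. \qquad\square
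$$

**Corollary 2.** *For series systems, $\Gamma(\mathcal B_{1,W})\sim(\ln W)/W$ as $W\to\infty$. For fixed $W>0$,*

$$
\Gamma(\mathcal B_{M,W})\sim\frac{2\ln^2M}{(1+W)M^2}\qquad\text{as }M\to\infty.
$$

**Proof.** The event defining $p_{M,W}$ is $-\ln U-\ln U'+W(1-U')\le r/M$. In the first regime $r=\ln W+O(1)$, and the probability is asymptotic to $E(r+\ln U)_+/W$. In the second regime $r\sim2\ln M$, and the event is asymptotically a right triangle with legs $r/M$ and $r/(M(1+W))$. Apply Theorem 5. $\square$

## 6 Conclusion

We have bounded the pairwise hypervolume proportion that a test plan can secure against all rivals. On both classes studied, maximizing expected log-reliability is an optimal rule, and its guarantee has a positive lower bound that does not depend on the number of subsystems or resources. No choice of budget gives the robust plan such a guarantee. This is consistent with the robust plan's optimality for worst-case reliability, because the hypervolume proportion counts wins and ignores their size.

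Two gaps remain. We have not determined $\Gamma(\mathcal A_M)$ exactly for $2\le M\le19$, although we conjecture that it equals $p_M$. The constant $c$ in our proof of Theorem 5 is also small, and sharper values for moderate $M$ and $W$ would be useful in practice. By Theorem 1, both questions concern only the mean plan.
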